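# The Quantum Query Complexity of Metric $k$-Median: A Sharp Threshold at $1+2/e$

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue, Chen, Li and Jiang gave quantum clustering algorithms with $\tilde O(\sqrt{nk})$ queries in Euclidean space and asked whether general metrics allow the same. In a general metric, $k$-median has classical query complexity $\tilde\Theta(nk)$ for every constant approximation ratio $\alpha>1$. We determine the quantum query complexity for every such $\alpha\ne1+2/e$ and all $\log^2n\le k\le\sqrt n$. It is $\tilde\Theta(k\sqrt n)$ if $\alpha>1+2/e$, and $\tilde\Theta(n\sqrt k)$ if $\alpha<1+2/e$. Constructing a coreset takes $\tilde\Theta(k\sqrt n)$ queries. Thus the quantum speedup in $n$ disappears, unconditionally, at exactly the ratio where the problem becomes NP-hard.

## 1 Introduction

Metric $k$-median is the basic clustering problem for data that have distances but no coordinates. The input consists of a set $D$ of clients and a set $F$ of candidate facilities, each of size at most $n$, a metric $d$ on $D\cup F$, and an integer $k$. One seeks a set $T\subseteq F$ of at most $k$ centers minimizing
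$$\operatorname{cost}(T)=\sum_{x\in D}d(x,T),\qquad d(x,T)=\min_{i\in T}d(x,i).$$
Classically, any constant approximation needs $\Omega(nk)$ distance queries (Mettu & Plaxton, 2004).

For points in Euclidean space, Xue et al. (2023) showed that the quantum query complexity is $\tilde\Theta(\sqrt{nk})$, ignoring the dependence on the dimension and the accuracy. They left general metrics open. This paper settles that case.

**Coresets.** A coreset is a small weighted set of clients that approximates the cost of every solution. In Euclidean space no further queries are needed once a coreset is known, so one quantum algorithm accelerates all approximation ratios. In a general metric the $n$ facilities still have to be explored. Classically this is harmless: reading their distances to a coreset takes $\tilde O(nk)$ queries and yields a $(1+\varepsilon)$-approximation. For quantum algorithms, this step decides the complexity.

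**Contributions.** Let $Q_\alpha(n,k)$ be the number of quantum distance queries needed to output an $\alpha$-approximate solution with probability $2/3$.

**Theorem 1.1** (Theorems 4.1, 5.1 and 5.2). *Fix $\alpha>1$ and let $k\le\sqrt n$.*

1. *If $\alpha>1+2/e$, then $Q_\alpha(n,k)=\tilde\Theta(k\sqrt n)$.*
2. *If $\alpha<1+2/e$ and $k\ge\log^2n$, then $Q_\alpha(n,k)=\tilde\Theta(n\sqrt k)$.*
3. *If $\alpha<1+2/e$ and $k$ is a large constant, then $Q_\alpha(n,k)\ge n^{1-O(1/\sqrt k)}$.*

A quantum algorithm can therefore take the square root of $n$ or of $k$, but never of both, and the ratio determines which. Coresets cost $\tilde\Theta(k\sqrt n)$ queries (Theorems 3.1 and 5.1), which answers the question of Xue et al. in the negative for general metrics. Moreover, a fast coreset construction no longer gives a fast approximation scheme.

**Table 1.** Query complexity for $\log^2n\le k\le\sqrt n$.

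| Problem | Classical | Quantum | Reference (quantum) |
|---|---|---|---|
| Euclidean coreset (point queries) | $\Theta(n)$ | $\tilde\Theta(\sqrt{nk})$ | Xue et al. (2023) |
| Metric coreset | $\tilde\Theta(nk)$ | $\tilde\Theta(k\sqrt n)$ | Theorems 3.1, 5.1 |
| Metric, $\alpha>1+2/e$ | $\tilde\Theta(nk)$ | $\tilde\Theta(k\sqrt n)$ | Theorems 4.1, 5.1 |
| Metric, $1<\alpha<1+2/e$ | $\tilde\Theta(nk)$ | $\tilde\Theta(n\sqrt k)$ | Theorems 4.1, 5.2 |

The algorithms open at most $k$ centers. We count queries only, and allow unbounded computation between them. For unbounded $k$, the upper bound in item 1 uses an LP rounding theorem from a recent preprint (Theorem 2.3). No other result here depends on it.

**Techniques.** The main lower bound hides an exact cover by $k$ sets among $n$ random sets. Beating $1+2/e$ requires finding many of the planted sets. We track how many planted indices occur in the Fourier expansion of the algorithm's state, as in Belovs (2026), which builds on Zhandry (2019). The planted sets are not even pairwise independent, but we show that a bound on the density of their small marginals suffices. The factor $\sqrt k$ appears because a distance query raises the Fourier degree with amplitude only $O(1/\sqrt k)$.

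For the algorithms, the main difficulty is the exact budget $k$. We compute an *anchor set* $A$ such that, for some $s$, a near-optimal solution leaves $s$ centers unused and differs from $A$ in only $\tilde O(s+1)$ places. If $s$ is bounded, color coding reduces the problem to choosing a bounded number of facilities. Otherwise the spare centers pay for our errors. Above the threshold, they let us solve the LP while evaluating a facility with only $\tilde O(\sqrt k)$ queries. Below it, they let us keep only $\tilde O(1)$ distances per facility on average.

**Related work.** Quantum clustering with a distance oracle goes back to Aïmeur et al. (2007); see Sousa & Magano (2026) for recent work in this model. Ratios below $1+2/e$ are NP-hard (Feige, 1998; Jain et al., 2002), and our hard instance uses the same metric. Every larger ratio is achievable in FPT time (Cohen-Addad et al., 2019) and, building on Byrka et al. (2026), in polynomial time (OpenAI, 2026a).

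Planted random partitions give streaming lower bounds for maximum coverage (McGregor & Vu, 2016). Belovs & Špalek (2013) proved nearly linear quantum lower bounds for $k$-sum, where small marginals are exactly uniform. Jiang et al. (2026) study quantum submodular maximization with a value oracle, which is a different model.

The algorithms borrow several classical ideas:

- The dichotomy between spare centers and stability appears in Awasthi et al. (2010) and Cohen-Addad et al. (2025).
- The matched pairs in Appendix A follow Fichtenberger et al. (2021).
- Section 4.2 combines color coding (Alon et al., 1995) with the method of Cohen-Addad et al. (2019). Classical recovery from an anchor is also studied by OpenAI (2026b).
- Section 4.3 adapts the reweighting method of Clarkson (1995) and Assadi (2024).

**Open questions.**

- What is the complexity for $k>\sqrt n$, or at $\alpha=1+2/e$?
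- Where is the threshold if $F=D$?
- For $k$-means our nearly linear lower bound holds below $1+8/e$. Do $\tilde O(k\sqrt n)$ queries suffice above that ratio?

## 2 Preliminaries

### 2.1 Notations

Distances are integers between $0$ and $\operatorname{poly}(n)$. Throughout, $k\le\sqrt n$ and $\varepsilon\in(0,1/10)$ is a constant. The notation $\tilde O$ hides polylogarithmic factors whose exponents may depend on $\varepsilon$ or $\alpha$, while $O(\varepsilon)$ hides absolute constants. "With high probability" (whp) means with probability $1-n^{-c}$ for any desired constant $c$.

For clients with weights $w_x$, put $\operatorname{cost}(T)=\sum_xw_xd(x,T)$, and let $\mathrm{OPT}$ be the optimum. An *$\varepsilon$-coreset* is a weighted subset of $D$ that preserves the cost of every solution within a factor $1\pm\varepsilon$.

A center set $A$ partitions the clients into clusters by nearest center, with ties broken by index. Let $a(x)$ be the center of $x$, and let $W_a$ be the weight of the cluster of $a$. By the triangle inequality, every nonempty $T$ satisfies
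$$\sum_{a\in A}W_a\,d(a,T)\le\operatorname{cost}(A)+\operatorname{cost}(T).\tag{1}$$

### 2.2 Quantum Speedup

The input oracle maps $|u,v,z\rangle$ to $|u,v,z\oplus d(u,v)\rangle$ for $u,v\in D\cup F$. Subroutines are amplified to succeed whp and run reversibly, so they can be nested.

**Lemma 2.1.** *Let $g$ be a function on $[N]$, $N\le n$, that can be evaluated with $c$ queries. Whp one can:*

1. *minimize $g$ with $\tilde O(c\sqrt N)$ queries (Dürr & Høyer, 1996);*
2. *list the $t$ indices with $g\neq0$ with $\tilde O(c\sqrt{N(t+1)})$ queries (Boyer et al., 1998);*
3. *if $g$ maps into $[t]$ with $t\le N$, estimate all $|g^{-1}(j)|$ within a factor $2$ with $\tilde O(c\sqrt{Nt})$ queries (Xue et al., 2023, Theorem 4.4).*

**Lemma 2.2.** *Suppose in addition that $g\ge0$.*

1. *With $\tilde O(c\sqrt N/\delta^2)$ queries one can compute an estimate of $\sum_jg(j)$ that is a fixed function of $g$ and a classical seed. Whp over the seed, its relative error is at most $\delta$.*
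2. *If $g\le1$, one can sample each $j$ independently with probability $g(j)$ using $\tilde O\big(c\sqrt{N(1+\sum_jg(j))}\big)$ queries.*

*Proof.* For independent standard exponentials $E_j$, the variable $\min_jE_j/g(j)$ is exponential with rate $\sum_jg(j)$. Invert the average of $O(\delta^{-2}\log n)$ copies, as in Cohen (1997). For item 2, draw uniform $\xi_j\in[0,1]$ and list all $j$ with $\xi_j<g(j)$. ∎

### 2.3 The Linear Relaxation

For $F'\subseteq F$, let $\mathrm{LP}_k(F')$ be the minimum of $\sum_{x,i}w_xd(x,i)z_{xi}$ subject to $\sum_iz_{xi}=1$, $0\le z_{xi}\le y_i$ and $\sum_iy_i\le k$, where $i$ ranges over $F'$. Put
$$\operatorname{gain}_v(i)=\sum_xw_x\,(v_x-d(x,i))_+ .$$
By duality,
$$\mathrm{LP}_k(F')=\max_{v,\mu}\Big\{\sum_xw_xv_x-k\mu\ :\ \operatorname{gain}_v(i)\le\mu\text{ for all }i\in F'\Big\}.\tag{2}$$

**Theorem 2.3** (OpenAI, 2026a; see Section 2.2 there). *For every $\varepsilon>0$ there is an integer $c_\varepsilon\ge1$ such that, in every instance, some set of at most $k+c_\varepsilon$ facilities of $F'$ has cost at most $(1+2/e+\varepsilon)\,\mathrm{LP}_k(F')$.*

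That paper treats unweighted rational metrics. Weights and zero distances follow by duplicating clients, perturbing and taking a limit, since $c_\varepsilon$ does not depend on the instance.

## 3 Coreset Construction

**Theorem 3.1.** *An $\varepsilon$-coreset of size $\tilde O(k)$, with weights in $[1,n]$, can be found whp with $\tilde O(k\sqrt n)$ queries.*

The proof quantizes adaptive sampling (Aggarwal et al., 2009) and importance sampling (Feldman & Langberg, 2011).

### 3.1 Bicriteria Approximation

**Lemma 3.2.** *With $\tilde O(k\sqrt n)$ queries one can find whp a set $B$ of $\tilde O(k)$ clients with $\operatorname{cost}(B)\le10\,\mathrm{OPT}$.*

*Proof.* Start with one client. In each of $O(\log n)$ rounds, estimate $\operatorname{cost}(B)$ and stop if it is zero. Otherwise add each client $x$ with probability $\min\{1,\Theta(k\log n)\,d(x,B)/\operatorname{cost}(B)\}$. Evaluating $d(x,B)$ takes $\tilde O(\sqrt k)$ queries, so a round takes $\tilde O(\sqrt k\cdot\sqrt{nk})$.

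Consider an optimal cluster $C$ with center $o$ and average distance $r$ to $o$. If $d(o,B)\le4r$, then $C$ pays at most $5r|C|$.

Otherwise $C$ pays at most $\frac54|C|d(o,B)$. Its points within $2r$ of $o$ form at least half of $C$ and pay at least $\frac14|C|d(o,B)$. So if $C$ pays at least $\operatorname{cost}(B)/(2k)$, whp one of these points is sampled, after which $C$ pays at most $3r|C|$.

The new cost is therefore at most $5\,\mathrm{OPT}+\operatorname{cost}(B)/2$. Costs are polynomially bounded integers, so $O(\log n)$ rounds suffice. ∎

### 3.2 Sampling

**Lemma 3.3.** *Let $A$ be a center set with $\operatorname{cost}(A)\le V'$, let $X$ be a set of clients, and let $\mathcal T$ be a family of at most $(n+1)^\kappa$ center sets, where $\kappa\ge1$. Keep each $x\in X$ independently with probability*
$$p_x\ge\min\Big\{1,\ Lw_x\Big(\frac{\kappa\,d(x,A)}{V'}+\frac1{W_{a(x)}}\Big)\Big\},\qquad L=\Theta(\varepsilon^{-2}\log n),$$
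*and give it weight $w_x/p_x$. (Read $0/0$ as $0$.) Whp, for all $T\in\mathcal T$, the costs of $X$ and of the sample differ by at most $\varepsilon(\operatorname{cost}(T)+V')$.*

*Proof.* Points with $p_x=1$ cause no error. For the others write $d(x,T)=d(a(x),T)+e_x(T)$, where $|e_x(T)|\le d(x,A)$.

The sampled weight in the cluster of $a$ has terms at most $W_a/L$ and variance at most $W_a^2/L$. By Bernstein's inequality, whp it deviates by at most $\varepsilon W_a/2$ for every $a$. By (1), the first summands then contribute error at most $\frac\varepsilon2(\operatorname{cost}(T)+V')$.

The sampled sum of the $e_x(T)$ has terms bounded by $V'/(L\kappa)$ and variance at most $V'^2/(L\kappa)$. It deviates by more than $\varepsilon V'/2$ with probability $e^{-\Omega(\varepsilon^2L\kappa)}$. A union bound over $\mathcal T$ finishes the proof. ∎

*Proof of Theorem 3.1.* Take $A=B$ from Lemma 3.2. Estimate $\operatorname{cost}(A)$ and all $W_a$ within a factor $2$, and apply Lemma 3.3 with $X=D$ and $\kappa=k$. The sample has size $O(L(k+|A|))=\tilde O(k)$. All steps together use $\tilde O(\sqrt{nk})$ nearest-center evaluations of $\tilde O(\sqrt k)$ queries each. ∎

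## 4 Finding the Centers

**Theorem 4.1.** *Whp, one can find a $(1+2/e+O(\varepsilon))$-approximate solution with $\tilde O(k\sqrt n)$ queries, and a $(1+O(\varepsilon))$-approximate solution with $\tilde O(n\sqrt k)$ queries.*

From now on the clients are the coreset $P$ of Theorem 3.1, and $m=|P|=\tilde O(k)$. The algorithms maintain a *pool* of $\tilde O(k)$ facilities and read all distances between the pool and $P$. This takes $\tilde O(k^2)\le\tilde O(k\sqrt n)$ queries. At the end they output the best solution contained in the pool.

The pool starts with a nearest facility of each client, found with $\tilde O(k\sqrt n)$ queries. For any facility $o$ and nonempty $C\subseteq P$, the pool then contains a facility $\hat o$ with
$$d(x,\hat o)\le3\,d(x,o)\qquad\text{for all }x\in C.\tag{3}$$
Indeed, take the nearest facility of the point of $C$ closest to $o$. Let $V$ be the best cost in the initial pool, so that $\mathrm{OPT}\le V\le3\,\mathrm{OPT}$. We may assume $V>0$.

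### 4.1 Anchors

> **Algorithm 1: Anchors.** For $j=0,\dots,\lfloor\log_2k\rfloor$, set
> $$s=2^j-1,\qquad\lambda_j=\frac{\varepsilon V}{2^j(j+1)^2},\qquad\kappa=\Big\lceil\frac{225V}{\varepsilon\lambda_j}\Big\rceil,$$
> and repeat $\lceil7/\varepsilon\rceil$ times:
> 1. Let $A$ minimize $\operatorname{cost}(A)+\lambda_j|A|/6$ over nonempty subsets of the pool. Output $(A,s,\kappa)$.
> 2. For each cluster of $A$, add a $(1+\varepsilon)$-approximate $1$-median in $F$ to the pool.

Every output has $|A|\le m$ and $\kappa=\tilde O(s+1)$, and $\kappa$ is bounded when $s$ is. We call the elements of $A$ *anchors*.

**Lemma 4.2.** *Algorithm 1 uses $\tilde O(k\sqrt n)$ queries. Whp one of its outputs is good, meaning that:*

1. *$\operatorname{cost}(A)\le14V$;*
2. *$W_a\,d(a,A\setminus\{a\})>4\varepsilon V/\kappa$ for all $a\in A$;*
3. *some $O^*\subseteq F$ has $|O^*|\le k-s$, $\ |O^*\triangle A|\le\kappa-s$ and $\operatorname{cost}(O^*)\le(1+O(\varepsilon))\mathrm{OPT}$.*

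Call a nonempty $T\subseteq F$ *local* if $|T|\le k$ and $|T\triangle A|\le\kappa$. For local solutions the clients can be compressed further.

**Lemma 4.3.** *Given a good triple, one can compute without queries a set $U\subseteq P$ of size $\tilde O(\kappa)$ and a function*
$$\Phi(T)=\Phi_0+\sum_{u\in U}\omega_ud(u,T)+\sum_{a\in A}\omega_ad(a,T)$$
*such that whp $|\Phi(T)-\operatorname{cost}(T)|\le\varepsilon\operatorname{cost}(T)+16\varepsilon V$ for all local $T$. Here $\Phi_0\ge0$, and each weight is $0$ or lies in $[1,\operatorname{poly}(n)]$.*

Both lemmas are proved in Appendix A. For bounded $\beta$, they imply that a local $T$ with $\Phi(T)\le\beta\,\Phi(O^*)$ is a $(\beta+O(\varepsilon))$-approximation.

For the rest of the section, fix a good triple and put $Z=A\setminus O^*$. We treat $U$ and $A$ as disjoint. The *server* of a point of $U\cup Z$ is its nearest center in $O^*$. The *grid* consists of $0$ and the powers of $1+\varepsilon$ in $[1,\operatorname{poly}(n)]$, and has $\Lambda=\tilde O(1)$ values.

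### 4.2 Few Spare Centers

**Lemma 4.4.** *If $s$ is bounded by a constant, both guarantees of Theorem 4.1 can be achieved.*

*Proof.* Here $\kappa=O(1)$ and $|U|=\tilde O(1)$. Write $Z=\{z_1,\dots,z_h\}$ and $X^*=O^*\setminus A=\{o_1,\dots,o_r\}$, and guess $h$ and $r$.

Color the anchors independently. Each color $1,\dots,h$ has probability $p=1/(2\kappa(|U|+\kappa))$, and color $0$ takes the remaining probability. Let $A_\ell$ be the class of color $\ell$. With probability at least $p^h/2$, each $z_\ell$ has color $\ell$ and every anchor that is a server has color $0$. Among $\tilde O(1)$ colorings, whp one has this property.

For that coloring, define
$$\phi_\ell(i)=\min_{a\in A_\ell}\omega_ad(a,i),\qquad g(X)=\Phi_0+\sum_{u\in U}\omega_ud(u,A_0\cup X)+\sum_{\ell=1}^h\min_{i\in A_0\cup X}\phi_\ell(i).$$
Then $g(X^*)\le\Phi(O^*)$. Conversely, let $X\subseteq F\setminus A$ with $|X|\le r$. For each $\ell\ge1$, delete from $A\cup X$ the anchor of $A_\ell$ attaining the $\ell$-th minimum. The result is a local $T$ with $\Phi(T)\le g(X)$. So it suffices to add an $X$ with small $g(X)$ to the pool.

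*Ratio $1+O(\varepsilon)$.* Compute all $d(u,i)$ and $\phi_\ell(i)$ with $\tilde O(n\sqrt k)$ queries, and minimize $g$ exactly.

*Ratio $1+2/e+O(\varepsilon)$.* For each $j\le r$, guess the point $u_j\in U$ nearest to $o_j$. Also guess $d(u_j,o_j)$ and all $\phi_\ell(o_j)$, rounded up to grid values $R_j$ and $R_{j\ell}$. There are $\tilde O(1)$ guesses. Let
$$F_j=\{i\in F\setminus A:\ d(u_j,i)\le R_j,\ \ \phi_\ell(i)\le R_{j\ell}\text{ for }\ell=1,\dots,h\},$$
omitting the first condition if $U=\emptyset$. Note that $o_j\in F_j$.

A *transversal* picks one facility from each $F_j$. For every transversal, the last sum in $g$ is at most $1+\varepsilon$ times its value at $X^*$. To handle the sum over $U$, put
$$b_u=\min\Big\{d(u,A_0),\ \min_j\big(d(u,u_j)+R_j\big)\Big\},\qquad G(X)=\sum_u\omega_u\,(b_u-d(u,X))_+ .$$
On transversals, that sum equals $\sum_u\omega_ub_u-G(X)$. Let $y$ be its value at $X^*$. Since $d(u_j,o_j)\le d(u,o_j)$, we have $b_u\le(3+\varepsilon)\,d(u,A_0\cup X^*)$, and hence $G(X^*)\le(2+\varepsilon)y$. It therefore suffices to find a transversal with $G(X)\ge(1-1/e-\varepsilon)G(X^*)$.

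The function $G$ is monotone and submodular, so we use continuous greedy (Calinescu et al., 2011). Let $N=\lceil1/\varepsilon\rceil$, and let $Y$ be a random set, initially empty. In each of $N$ rounds and for each $j$, choose $i\in F_j$ maximizing $\mathbb E\,G(Y\cup\{i\})$, and include it in $Y$ independently with probability $1/N$. The algorithm keeps the distribution of $Y$. Each choice takes $\tilde O(k\sqrt n)$ queries.

Let $\Delta_t=G(X^*)-\mathbb E\,G(Y)$ after round $t$. Comparing each choice with $o_j$ and using submodularity gives $\Delta_{t-1}-\Delta_t\ge\Delta_t/N$. Hence
$$\Delta_N\le(1+1/N)^{-N}G(X^*)\le(1/e+\varepsilon)G(X^*).$$
Now, for one $j$ at a time, replace the $N$ independent inclusions by one uniform pick among the $N$ choices. By subadditivity of marginal gains, $\mathbb E\,G$ does not decrease. So the $rN$ chosen facilities contain the required transversal, and we add them to the pool. ∎

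### 4.3 Many Spare Centers: Above the Threshold

**Lemma 4.5.** *If $s\ge2c_\varepsilon$, then Algorithm 2 uses $\tilde O(k\sqrt n)$ queries, and whp the final pool contains a $(1+2/e+O(\varepsilon))$-approximate solution.*

> **Algorithm 2: Facility Sampling.** Set $k'=k-c_\varepsilon$, $\delta=s/(2\kappa)$, and $q_i=1$ for all $i\in F$. Repeat $R=\lceil5\varepsilon^{-1}\ln n\rceil$ times:
> 1. Add each $i$ to the pool with probability $\min\{1,\Theta(\varepsilon^{-1}m\log n)\,q_i/\sum_{i'}q_{i'}\}$.
> 2. Compute an optimal solution $(v,\mu)$ of (2) for the pool and budget $k'$.
> 3. Draw a fresh seed for Lemma 2.2 with accuracy $\delta/4$. Call $i$ *flagged* if the resulting estimate of $\operatorname{gain}_v(i)$ exceeds $(1+\delta/2)\mu$. Double $q_i$ for every flagged $i$.

*Proof.* *Complexity.* The weights $q_i$ are kept implicitly. Given the earlier duals and seeds, $q_i$ is a fixed function of $i$. Since $1/\delta=\tilde O(1)$, it can be evaluated with $\tilde O(\sqrt m)$ queries. By Lemma 2.2, Step 1 takes $\tilde O(\sqrt m\cdot\sqrt{nm})$ queries and adds $\tilde O(m)$ facilities.

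*The total weight grows slowly.* Whp every facility with gain above $(1+\delta)\mu$ is flagged, and no facility with gain at most $\mu$ is.

As $(v,\mu)$ varies, there are only $n^{O(m)}$ sets of the form $\{i:\operatorname{gain}_v(i)>\mu\}$. Indeed, the hyperplanes $v_x=d(x,i)$ cut out at most $(n+1)^m$ boxes, and in each box the $n$ conditions are linear in $m+1$ variables. So whp Step 1 hits every such set that holds more than an $\varepsilon/8$ fraction of the total weight. The set belonging to the dual of Step 2 misses the pool. Hence the total weight grows by a factor at most $1+\varepsilon/8$ per round.

*The weight of $O^*$ grows quickly.* Suppose that $\mathrm{LP}_{k'}(\text{pool})>(1+\varepsilon)\operatorname{cost}(O^*)$ in every round. For $o\in O^*$ with cluster $C$, put
$$\gamma_o=\sum_{x\in C}w_xd(x,o),\qquad g_o=\sum_{x\in C}w_x(v_x-d(x,o)).$$
Three bounds hold:

- $g_o\le\mu$ if $o\in A$, because $A$ lies in the pool;
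- $g_o\le(1+\delta)\mu$ if $o$ is not flagged;
- $g_o\le\mu+2\gamma_o$ always, by (3) and the constraint for $\hat o$.

Also $|O^*|+\delta|O^*\setminus A|\le k-s/2\le k'$. Therefore
$$\varepsilon\operatorname{cost}(O^*)<\mathrm{LP}_{k'}(\text{pool})-\operatorname{cost}(O^*)=\sum_{o\in O^*}g_o-k'\mu\le2\sum_{o\text{ flagged}}\gamma_o .$$
Since $\sum_o\gamma_o=\operatorname{cost}(O^*)$, some $o$ is flagged in at least $\varepsilon R/2$ rounds. Then $2^{\varepsilon R/2}\le n\,e^{\varepsilon R/8}$, contradicting the choice of $R$.

So the final pool has $\mathrm{LP}_{k'}\le(1+\varepsilon)\operatorname{cost}(O^*)$. Theorem 2.3 gives the required solution with at most $k'+c_\varepsilon=k$ centers. ∎

### 4.4 Many Spare Centers: Below the Threshold

**Lemma 4.6.** *If $s\ge1$, a local $T$ with $\Phi(T)\le(1+\varepsilon)\Phi(O^*)$ can be found whp with $\tilde O(n\sqrt k)$ queries.*

*Proof.* Put
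$$M=|U|+\kappa,\qquad\sigma=\Big\lfloor\frac{s-1}{2\Lambda}\Big\rfloor,\qquad t=\Big\lceil\frac{4M}{\sigma+1}\Big\rceil=\tilde O(1).$$
Call $\omega_vd(v,i)$ the *price* of a pair $(v,i)\in(U\cup A)\times F$.

*The algorithm.* Perform one *run* for each $Y\in\{U,A\}$ and each grid value $p$. A run starts with $Y$ unmarked and processes the facilities in order. For facility $i$, it lists all unmarked $v\in Y$ whose price at $i$ is at most $p$, and records these prices. It splits the list into *stars* of exactly $t$ points with *hub* $i$, leaving fewer than $t$ over, and marks the points in the stars.

A run lists at most $nt+m$ pairs, so it takes $\tilde O(n\sqrt k)$ queries. If a pair $(v,i)$ with $v\in Y$ has price at most $p$, then it is recorded or $v$ lies in a star of this run.

Also record price $0$ for each pair $(a,a)$. Define $\tilde\Phi(T)\ge\Phi(T)$ by letting each point pay its smallest recorded price in $T$, or $\infty$ if there is none. Output the local $T$ minimizing $\tilde\Phi$. It remains to exhibit a local $T$ with $\tilde\Phi(T)\le(1+\varepsilon)\Phi(O^*)$.

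*The exchange.* For $v\in U\cup Z$, let $p(v)$ be its price at its server, rounded up to the grid. Call a run *light* if it has at most $\sigma$ stars, and *heavy* otherwise. Every run on $U$ is light, since $(\sigma+1)t>|U|$.

Let $H$ be the set of hubs of all light runs. Let $p^*$ be the smallest value of a heavy run, or $\infty$ if there is none. If $p^*<\infty$, select $\sigma+1$ stars of that run and add their hubs to $H$. In either case $|H|\le2\Lambda\sigma+1\le s$.

Let $Z_1=\{z\in Z:p(z)\ge p^*\}$. If $p^*<\infty$, the selected stars contain at least $4M$ anchors, and at most $3M$ of them are servers or lie in $Z\cup H$. Among the others choose a set $Z_2$ with $|Z_2|=|Z_1|$. If $p^*=\infty$, take $Z_2=\emptyset$. Put
$$T=(O^*\cup H\cup Z_1)\setminus Z_2 .$$
Since $Z_2\subseteq O^*\cap A$, we have $|T|\le|O^*|+s$ and $|T\triangle A|\le|O^*\triangle A|+s$. So $T$ is local.

In $\tilde\Phi(T)$, the anchors in $T$ pay nothing, and these include $Z_1$. The points of $Z_2$ pay at most $|Z_1|\,p^*\le\sum_{z\in Z_1}p(z)$ in total. For each $v\in(U\cup Z)\setminus Z_1$, the run with value $p(v)$ is light, so $v$ pays at most $p(v)$ at its server or at its hub. Hence
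$$\tilde\Phi(T)\le\Phi_0+\sum_{v\in U\cup Z}p(v)\le(1+\varepsilon)\Phi(O^*).\qquad∎$$

*Proof of Theorem 4.1.* Run Algorithm 1 and process each of its $\tilde O(1)$ triples. If $s<2c_\varepsilon$, use Lemma 4.4. Otherwise use Lemma 4.5 for the first guarantee and Lemma 4.6 for the second. Add all facilities found to the pool, and abort any call that exceeds its bound on queries or on added facilities. Whp the call on a good triple succeeds. ∎

**Remark 4.7.** If $k$ is a constant, then so is $s$, and Lemma 4.4 alone suffices. The second guarantee can use any constant cutoff in place of $2c_\varepsilon$. Neither case needs Theorem 2.3.

## 5 Lower Bound

The first lower bound holds at every ratio.

**Theorem 5.1.** *For every constant $\alpha$ and all $k\le\sqrt n$, we have $Q_\alpha(n,k)=\Omega(k\sqrt n)$. For $k\ge2$ this holds even if $F=D$, and it also holds for finding a $\frac12$-coreset of size at most $n^{0.99}$.*

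The second locates the threshold.

**Theorem 5.2.** *For every $\alpha<1+2/e$ there are constants $C$ and $k_0$ such that, for $k_0\le k\le\sqrt n$,*
$$Q_\alpha(n,k)=\Omega\!\left(\frac{n^{1-C/\sqrt k}\,\sqrt k}{\log^3n}\right).$$
*This holds even if all distances between distinct points lie in $\{1,2,3\}$.*

The proofs are in Appendix B. For $k\ge\log^2n$ we have $n^{C/\sqrt k}=O(1)$, so Theorem 1.1 follows.

**Remark 5.3.** The proof of Theorem 5.2 bounds the number of covered clients. It therefore gives the same bound for beating $1-1/e$ in maximum coverage with element–set membership queries. It also applies to $(k,z)$-clustering below $1+(3^z-1)/e$, which is $1+8/e$ for $k$-means.

## A Further Proof Details for Anchors

### A.1 Proof of Lemma 4.2

**Complexity.** Following Indyk (1999), draw $O(\varepsilon^{-2}\log n)$ points from a cluster in proportion to their weights. Minimize the sum of their distances over $F$, using $\tilde O(\sqrt n)$ queries.

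To see that this gives an approximate $1$-median, let $\bar d(i)$ be the mean distance from the cluster to $i$, and let $i^*$ minimize it. If $\bar d(i)>(1+\varepsilon)\bar d(i^*)$, then $d(x,i)-d(x,i^*)$ has mean at least $\varepsilon\bar d(i)/2$. Its absolute value is at most $d(i,i^*)\le2\bar d(i)$. By Hoeffding's inequality, whp no such $i$ is returned. The algorithm processes $\tilde O(k)$ clusters in total.

**A separated near-optimal solution.** Call a center set $O$ *$\lambda$-separated* if $W_o\,d(o,O\setminus\{o\})\ge\lambda$ for all $o\in O$, where the distance to the empty set is $\infty$. The left side bounds the increase in cost caused by deleting $o$.

Start from an optimal solution. In stage $j=0,1,\dots$, try $2^j$ times to delete a center whose removal raises the cost by at most $\lambda_j$. Stop at the first failure, say in stage $j$. Write $\lambda=\lambda_j$, and let $s$ and $\kappa$ be as in Algorithm 1. The remaining set $O$ is $\lambda$-separated and satisfies $1\le|O|\le k-s$, so $j\le\log_2k$. Its cost is at most $\mathrm{OPT}+2\varepsilon V\le2V$.

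**Counting.** Let $A$ be any center set and let $0<\eta\le1/3$. Call $o\in O$ *$\eta$-tight* if $d(o,A)\le\eta\,d(o,O\setminus\{o\})$. By (1),
$$\#\{o\text{ not }\eta\text{-tight}\}\le\frac{\operatorname{cost}(O)+\operatorname{cost}(A)}{\eta\lambda}.\tag{4}$$
If $o$ is tight and $a$ is its nearest point in $A$, then $o$ is the unique nearest point of $a$ in $O$. In particular, $o\mapsto a$ is injective on tight centers.

**Choice of $A$.** Put $\Psi(A)=\operatorname{cost}(A)+\frac\lambda6(|A|-|O|)$. Injectivity and (4) with $\eta=1/3$ give $\Psi(A)\ge\frac12\operatorname{cost}(A)-V$ for every $A$. By (3), the minimum of $\Psi$ over the pool is at most $6V$.

So this minimum stays in $[-V,6V]$, and every minimizer has cost at most $14V$. A minimizer is also $\lambda/6$-separated, since otherwise a deletion would improve it. As $\lambda/6>4\varepsilon V/\kappa$, items 1 and 2 hold.

In one of the $\lceil7/\varepsilon\rceil$ iterations for this $j$, the minimum drops by at most $\varepsilon V$. Fix the set $A$ of that iteration, with clusters $C'_a$. Let $\xi_a\ge0$ be the amount by which the cost of $C'_a$ at $a$ exceeds its optimal $1$-median cost. Moving all centers to their approximate medians saves at most $\varepsilon V$, so
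$$\sum_a\xi_a\le\varepsilon V+\varepsilon\operatorname{cost}(A)\le15\varepsilon V.\tag{5}$$

**Construction of $O^*$.** Match $o\in O$ with $a\in A$ if
$$d(o,a)\le\varepsilon\min\{d(o,O\setminus\{o\}),\ d(a,A\setminus\{a\})\}.$$
Matched points are each other's unique nearest neighbors in the opposite set, so this is a matching.

By (4), at most $16V/(\varepsilon\lambda)$ centers of $O$ are not $\varepsilon$-tight. With the roles exchanged, at most $96V/(\varepsilon\lambda)$ anchors are not $\varepsilon$-tight. A tight point whose nearest neighbor in the opposite set is also tight is matched. By injectivity, each side therefore has at most $112V/(\varepsilon\lambda)$ unmatched points.

Obtain $O^*$ from $O$ by replacing each matched center with its partner. Then $|O^*|\le k-s$ and $|O^*\triangle A|\le224V/(\varepsilon\lambda)\le\kappa-s$.

Let $C_o$ be the cluster of a matched center $o$ in $O$. Sending $C_o$ to the partner $a$ raises the cost by
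$$\sum_{x\in C_o}w_x\big(d(x,a)-d(x,o)\big)\le\xi_a+\sum_{x\in C_o\triangle C'_a}w_x\,d(o,a).$$
For $x\in C_o\setminus C'_a$ we have
$$d(o,a)/\varepsilon\le d(a,A\setminus\{a\})\le d(o,a)+d(x,O)+d(x,A).$$
Hence $d(o,a)\le2\varepsilon(d(x,O)+d(x,A))$, and the same holds symmetrically for $x\in C'_a\setminus C_o$. Each client lies in at most two of the symmetric differences. By (5), the total increase is at most $15\varepsilon V+64\varepsilon V$, which proves item 3. ∎

### A.2 Proof of Lemma 4.3

Put $\theta=\varepsilon V/\kappa$. Call a client $x$ *inner* if $W_{a(x)}\,d(x,A)\le\theta$, and *outer* otherwise. Let $\omega_a$ be the inner weight of the cluster of $a$, and let $\Phi_0=\sum_{x\text{ inner}}w_xd(x,A)$.

For an inner $x$ with center $a$, the function $\Phi$ replaces $d(x,T)$ by $d(x,a)+d(a,T)$. The resulting error is at most $2\theta$ per cluster. It is zero if $a\in T$ and no point of $T\setminus A$ lies within $2\theta/W_a$ of $a$. These balls around the anchors are disjoint, by item 2 of Lemma 4.2. So at most $|T\triangle A|\le\kappa$ clusters have nonzero error, and the total is at most $2\varepsilon V$.

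Obtain $U$ and its weights by applying Lemma 3.3 to the outer clients. Take $V'=14V$, let $\mathcal T$ be the family of local solutions, and use the smallest allowed probabilities. The error is at most $\varepsilon(\operatorname{cost}(T)+14V)$. Outer clients satisfy $1/W_{a(x)}<d(x,A)/\theta$, so whp $|U|=O(L\kappa/\varepsilon)$. Each sampled weight lies between $w_x$ and $W_{a(x)}$. ∎

## B Proofs of Quantum Lower Bounds

### B.1 Proof of Theorem 5.1

We use the adversary bound (Ambainis, 2002; Høyer et al., 2007). Let $\Gamma$ be the adjacency matrix of a graph on inputs whose edges join inputs with different function values. Let $\Gamma_q$ keep only the edges on which the answer to query $q$ differs. Then computing the function takes $\Omega(\|\Gamma\|/\max_q\|\Gamma_q\|)$ queries.

For $k=1$, finding the one facility close to a single client is unstructured search. So let $k\ge2$ and $h=\lfloor k/2\rfloor$.

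Take $h$ reference points with colors $1,\dots,h$, and $h$ blocks of $N=\Theta(n/h)$ points. In each block, one *special* point has a color of its own, and the others have arbitrary colors in $[h]$. If $k$ is odd, add a fixed point with its own color. Distinct points are at distance $1$ if their colors agree, and $n^2$ otherwise. Let $F=D$.

There are exactly $k$ colors, so $\mathrm{OPT}<n$ and every $\alpha$-approximate solution contains all special points. So does every $\frac12$-coreset. Otherwise, dropping an omitted special point from an optimal solution would leave the coreset cost unchanged, while raising the true cost to at least $n^2$.

Testing a point against the reference points takes $\tilde O(\sqrt k)$ queries. The special points can therefore be extracted from either output with $o(k\sqrt n)$ queries. It remains to bound the complexity of computing the set of special points.

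Join two inputs if one arises from the other by making another point of some block special and giving the former special point a color in $[h]$. This graph is regular of degree $h^2(N-1)$.

Fix a query $(u,v)$. An edge on which the answer changes joins an input where $u$ and $v$ share a color to an input where one of them is special. An input of the first kind meets at most $2h$ such edges. An input of the second kind meets at most $2N$, because the new color is forced. So $\|\Gamma_{(u,v)}\|\le2\sqrt{hN}$, and the bound is $\Omega(h\sqrt{hN})=\Omega(k\sqrt n)$. ∎

### B.2 Proof of Theorem 5.2

**Parameters.** Let $\gamma=(1+2/e-\alpha)/7$, and set
$$b=\lceil\gamma^{-2}\ln n\rceil,\qquad r=\Big\lceil\max\Big\{\sqrt k,\frac k{\ln n}\Big\}\Big\rceil,\qquad N=\Big\lfloor n^{1-5/r}\Big(\frac r{ek}\Big)^3e^{-4br/k}\Big\rfloor .$$
Then $N=\Omega(n^{1-C/\sqrt k}/\log^3n)$ for a constant $C$. For large $k_0$ and $n$ we have $r+1\le\gamma k$, $bk\le n$ and $N\ge n^{3/4}\ge k$. Define
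$$B=(ek/r)^{2r}e^{4br^2/k},\qquad\eta=\Big(\frac{ekN}{rn}\Big)^r .$$
By the choice of $N$, and since $\ln B=O(k\log n)$,
$$B\eta\le n^{-5},\qquad B\,4^{-N}\le n^{-5}.\tag{6}$$
For a uniformly random $k$-subset $S\subseteq[n]$ and any fixed $J$ with $|J|\le N$,
$$\Pr\big[\,|J\cap S|\ge r\,\big]\le\binom kr\Big(\frac Nn\Big)^r\le\eta.\tag{7}$$
We show that $q\le N\sqrt k/(4e)$ queries give success probability $o(1)$.

**The instance.** Let $F=[n]$ and $D=[b]\times[k]$. Facility $i$ has a label $x_i\in\Sigma=[k]^b$ and *covers* the $b$ clients $(h,x_{i,h})$. It is at distance $1$ from these clients and $3$ from the others. Two distinct clients, or two distinct facilities, are at distance $2$. This is a metric for every $x\in\Sigma^n$.

Choose $S$ uniformly and draw $x$ from the following distribution $\nu_S$. Labels outside $S$ are independent and uniform. Independently for each $h$, the symbols $(x_{i,h})_{i\in S}$ form a uniformly random permutation of $[k]$. Then $S$ covers all clients, so $\mathrm{OPT}=bk$.

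A fixed set of $k$ facilities outside $S$ leaves $(1-1/k)^kbk\ge(1/e-\gamma)bk$ clients uncovered in expectation. By McDiarmid's inequality, this number falls below $(1/e-2\gamma)bk$ with probability at most $e^{-2\gamma^2bk}\le n^{-2k}$. Take a union bound over such sets. With probability $1-o(1)$, every solution with fewer than $r$ facilities in $S$ then leaves at least $(1/e-3\gamma)bk$ clients uncovered, and so costs more than $\alpha\,\mathrm{OPT}$.

It therefore suffices to show that the output meets $S$ in at least $r$ points with probability $o(1)$.

**States as functions.** Let $\psi_t(x)$ be the state of the algorithm on input $x$ after $t$ queries and the following input-independent unitary. For a vector-valued function $\varphi$ on $\Sigma^n$, let $\|\varphi\|$ be its $L_2$ norm under the uniform distribution. Let $\|\varphi\|_S$ be its $L_2$ norm under $\nu_S$.

Let $E_i$ denote averaging over $x_i$. Under the uniform distribution there is an orthogonal decomposition
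$$\varphi=\sum_{J\subseteq[n]}\varphi_J,\qquad\varphi_J=\prod_{i\in J}(I-E_i)\prod_{i\notin J}E_i\ \varphi,$$
in which $\varphi_J$ depends only on $x_J$. Input-independent operators respect this decomposition.

Up to input-independent unitaries, a distance query is the operator $\mathcal O$ that multiplies a basis state with query register $(i,h,c,\beta)$ by $(-1)^{\beta\cdot[x_{i,h}=c]}$, where $\beta\in\{0,1\}$. It preserves both $i$ and $J\setminus\{i\}$.

**Lemma B.1.** *For $t\le q$, the components of $\psi_t$ with $|J|\ge N$ have total norm at most $2^{-N}$.*

*Proof.* On a given query register, the part of $\mathcal O$ that increases $|J|$ is $-2\beta(I-E_i)\mathbf 1[x_{i,h}=c]E_i$. It has norm at most $2/\sqrt k$ and increases $|J|$ by one. Let $a_{t,j}$ be the norm of the part of $\psi_t$ with $|J|\ge j$. Then
$$a_{t+1,j}\le a_{t,j}+\frac2{\sqrt k}\,a_{t,j-1},$$
with $a_{t,0}=1$ and $a_{0,j}=0$ for $j\ge1$. Hence $a_{t,N}\le\binom tN(2/\sqrt k)^N\le2^{-N}$. ∎

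**Lemma B.2.** *If $\varphi_J=0$ whenever $|J\cap S|>r+1$, then $\|\varphi\|_S^2\le B\|\varphi\|^2$.*

*Proof.* Group the components by $K=J\cap S$, and write $\varphi=\sum_K\varphi^K$. There are at most $(ek/r)^{2r}$ groups, and they are orthogonal under the uniform distribution.

The function $\varphi^K$ depends only on $x_K$ and the labels outside $S$. Under $\nu_S$, the density of these variables relative to the uniform distribution is at most
$$\prod_{j<|K|}(1-j/k)^{-b}\le e^{b|K|^2/k}\le e^{4br^2/k}.$$
So $\|\varphi^K\|_S^2\le e^{4br^2/k}\|\varphi^K\|^2$. The triangle inequality and Cauchy–Schwarz finish the proof. ∎

**Knowledge of $S$ stays small.** Let $H_S$ project onto the components with $|J\cap S|>r$, and put
$$K_t=\big(\mathbb E_S\|H_S\psi_t\|_S^2\big)^{1/2}.$$
Then $K_0=0$. Input-independent unitaries commute with $H_S$, and both they and $\mathcal O$ preserve $\|\cdot\|_S$. Hence
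$$K_{t+1}\le K_t+\big(\mathbb E_S\|(H_S\mathcal O-\mathcal OH_S)\psi_t\|_S^2\big)^{1/2}.$$

Let $G_S$ project onto the components whose query index $i$ lies in $S$ and that satisfy $|(J\setminus\{i\})\cap S|=r$. This projection commutes with $\mathcal O$ and with $H_S$. On the kernel of $G_S$, the condition $|J\cap S|>r$ is determined by $i$ and $J\setminus\{i\}$, so $H_S$ and $\mathcal O$ commute there.

Thus $(H_S\mathcal O-\mathcal OH_S)\psi_t$ lies in the range of $G_S$, where $|J\cap S|\le r+1$, and has uniform norm at most $2\|G_S\psi_t\|$. The function $\psi_t$ does not depend on $S$. So Lemma B.1 and (7) give
$$\mathbb E_S\|G_S\psi_t\|^2\le\eta+4^{-N}.$$
By Lemma B.2 and (6),
$$K_{t+1}\le K_t+2\sqrt{B(\eta+4^{-N})}\le K_t+3n^{-5/2}.$$

**Conclusion.** Let $\Pi_S$ project the output register onto the sets of at most $k$ facilities that meet $S$ in at least $r$ points. It commutes with $H_S$. By Lemma B.2, (7) and (6),
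$$\mathbb E_S\|\Pi_S(I-H_S)\psi_q\|_S^2\le B\,\mathbb E_S\|\Pi_S\psi_q\|^2\le B\eta\le n^{-5}.$$
The probability that the output meets $S$ in at least $r$ points is therefore
$$\mathbb E_S\|\Pi_S\psi_q\|_S^2\le\big(K_q+n^{-5/2}\big)^2\le(3q+1)^2n^{-5}.$$
This is $o(1)$, because $q\le n^{5/4}$. ∎
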